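\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cube}{\{\pm1\}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{\textbf{Polynomial-Time Learnability of Functions of Halfspaces\\ and of Dynamical Systems Over Unknown Multilayer Networks}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A threshold dynamical system on a multilayer network can be learned efficiently from snapshots of its dynamics if the network is given. We study the case where the network is also unknown. The update rule of a vertex is then an unknown function of $k$ halfspaces, where $k$ is the number of layers. No algorithm running in time $\mathrm{poly}(n,1/\epsilon)$ was known for this class, even for the intersection of two halfspaces under the uniform distribution on the $n$-dimensional cube. We prove that for every constant $k$, \emph{every Boolean function of $k$ halfspaces, with arbitrary weights, can be learned from random examples in time $\mathrm{poly}(n,1/\epsilon)$}. This holds under every product distribution with biases bounded away from $0$ and $1$, and under every distribution with polynomially bounded density with respect to one. Under these distributions, a system with a constant number of layers is therefore efficiently \textsf{PAC} learnable when its edges, weights, thresholds and master functions are all unknown. The main tool is an algorithm that locates the large Fourier coefficients of a dense distribution, at real frequencies of bounded norm, near a subspace of logarithmic dimension.
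\end{abstract}

\section{Introduction}

Threshold dynamical systems are a standard model of how behavior spreads through a population~\cite{Gra}. An individual becomes active once enough of its contacts are active. When there are several kinds of contact, each kind forms a layer of the network. The individual has one threshold per layer, and a master function combines the verdicts of the layers.

Qiu et al.~\cite{Qiu} initiated the study of learning such systems from snapshots of their dynamics. They gave an efficient \textsf{PAC} learner for the thresholds, assuming that the learner knows every edge of every layer and that the master functions are known to be \texttt{OR} or \texttt{AND}. The edges, however, are often as hard to observe as the thresholds. In this work we ask for \textbf{the learnability of a multilayer system of which nothing is known but the number of layers}.

\head{The unknown-network setting.} If the edges are unknown, the threshold condition of a vertex on one layer is an unknown halfspace. With one layer, it can be learned by linear programming. With two layers and the \texttt{AND} master function, the learner faces an \emph{intersection of two halfspaces}. The complexity of learning this class is one of the oldest open questions in learning theory. Alman, Patel and Servedio~\cite{APS} recently gave the first algorithm running in time $2^{o(n)}$. They point out that for error $1/n$, no such algorithm was previously known even under the uniform distribution on the cube.

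\head{Problem description.} The learner sees random configurations of $n$ vertices together with their successors. It must predict the \emph{entire} successor of a fresh configuration with probability $1-\epsilon$. If the vertices are learned one at a time, each needs error about $\epsilon/n$, so an algorithm that is efficient only for constant error does not suffice. Our questions are: $(i)$ \emph{Can functions of a few halfspaces on the cube be learned in time polynomial in both $n$ and $1/\epsilon$?} $(ii)$ \emph{Under which distributions of configurations?}

\head{Challenges.} First, a label does not say which halfspace caused it. Second, an accurate learner must work close to the decision boundaries, where the conditional distribution is no longer a product distribution and the usual Fourier methods do not apply. Third, weights may span exponentially many orders of magnitude. The large weights can cancel exactly on a noticeable fraction of the cube and leave the decision to the small ones. The learner must find the scale that matters for each halfspace without knowing any of them.

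\head{Our contributions.}
\begin{itemize}
\item[-] \textbf{Efficient learning.} $(i)$ For constant $k$, we learn any function of $k$ halfspaces on $\cube$ from random examples in time $\mathrm{poly}(n,M,1/\epsilon)$ (Theorem~\ref{thm:main}). The distribution can be anything with density at most $M$ with respect to an unknown product distribution whose biases are bounded away from $0$ and $1$. There is no assumption on weights or margins. $(ii)$ Under the same distributions, $k$-layer systems over unknown, directed, weighted networks with unknown master functions are efficiently \textsf{PAC} learnable (Theorem~\ref{thm:system}).

\item[-] \textbf{Structure of dense distributions.} The learner rests on three results that use unlabeled data only. $(i)$ The large Fourier coefficients of a dense distribution at bounded real frequencies can be located efficiently (Lemma~\ref{lem:spectrum}). $(ii)$ A linear form is either anti-concentrated or can be found (Lemma~\ref{lem:find}). $(iii)$ One can compute a subspace of logarithmic dimension such that a linear form is, with constant probability, at least a constant times as large as its distance from that subspace (Lemma~\ref{lem:scale}).
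\end{itemize}

\head{Related work.} For single-layer networks, \textsf{PAC} learning of threshold dynamics was studied in~\cite{NPS,Adiga}. When the network is unknown, finding a hypothesis \emph{of the same form} as the target can be NP-hard~\cite{QiuTopo,CEPT}. Our learner outputs a general predictor, so those results do not apply to it.

Under the uniform distribution on the cube, Klivans, O'Donnell and Servedio~\cite{KOS} learn functions of $k$ halfspaces in time $n^{O(k^2/\epsilon^2)}$. Kane~\cite{Kane} improved this to $n^{O(\log k/\epsilon^2)}$ for intersections. For constant $k$ and polynomially bounded integer weights, which covers unweighted networks, \cite{KOS} also gives a distribution-free algorithm with running time $n^{O(\log n)}$. For arbitrary weights, the distribution-free bound of~\cite{APS} is $2^{\sqrt n(\log n)^{O(k)}}$, and Lu~\cite{Lu} obtains $2^{O(\sqrt n)}$ for the intersection of two halfspaces. To our knowledge, these were the best published bounds for $\epsilon=1/n$ under the uniform distribution too. Polynomial time was known with membership queries~\cite{GKM}, for two origin-centered halfspaces under symmetric distributions~\cite{Baum}, for intersections of a constant number of halfspaces under rotation-invariant distributions such as the Gaussian~\cite{BK,Vem}, and for two halfspaces with a margin under factorizable distributions~\cite{DMRT}. For a growing number of halfspaces there are distribution-free lower bounds~\cite{Tie}.

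Several of our ideas have earlier sources. Lemma~\ref{lem:spectrum} is an algorithmic relative of Chang's lemma~\cite{Chang}. Its key identity is a discrete version of the one used in non-Gaussian component analysis~\cite{NGCA}, and it extracts a subspace from conditional means as in inverse regression~\cite{Li}. Reducing the dimension through flattened moment tensors, as we do for Lemma~\ref{lem:features}, is a technique used in~\cite{DKKTZ}. The local search in Lemma~\ref{lem:scale} follows the construction of barycentric spanners~\cite{AK}. Passing to a region in which one halfspace after another becomes simple is the strategy of~\cite{APS}. There the regions have mass $2^{-\tilde O(\sqrt n)}$, whereas ours have constant mass.

\section{Preliminaries}

\subsection{Multilayer Networked Dynamical Systems}

We use the model of~\cite{Qiu}, write the two states as $\pm1$, and allow directed and weighted edges.

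\head{Halfspaces.} A \textbf{form} is an affine function $a(x)=\ip{w}{x}+w_0$, and $w$ is its \textbf{weight vector}. The form is \emph{over} a subspace $U$ if $w\in U$, and we write $\dist(a,U)$ for the Euclidean distance from $w$ to $U$. A \textbf{halfspace} is a function $\sign(a(x))$, where $a$ does not vanish on $\cube$. A \textbf{slab} is a set $\{x:a(x)\in I\}$, where $I$ is a possibly unbounded interval.

\head{Dynamical systems.} A configuration of $n$ vertices is a vector $x\in\cube$. In a $k$-layer system $h^*$, each vertex $v$ has an interaction function $f_{i,v}$ on each layer $i\in[k]$. It reports whether the total weight of the active vertices in the closed neighborhood of $v$ on that layer reaches a threshold, so it is a halfspace. The vertex also has a master function $\psi_v:\{\pm1\}^k\to\{\pm1\}$. In the successor $h^*(x)$, the state of $v$ is $\psi_v(f_{1,v}(x),\dots,f_{k,v}(x))$.

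\subsection{The Learning Setting}

\head{Training and prediction.} The learner receives independent pairs $(x,h^*(x))$ with $x\sim\mathcal D$. With probability at least $1-\delta$, it must output an efficiently computable map $h$ such that $\Pr_{x\sim\mathcal D}[h(x)\ne h^*(x)]\le\epsilon$. Learning a single Boolean function is defined in the same way.

\begin{definition}[\textbf{Dense Distributions}]
Fix $b\in(0,1/2]$. A product distribution $P$ on $\cube$ is \textbf{$b$-bounded} if $b\le P(x_j=1)\le 1-b$ for all $j$. A distribution $Q$ is \textbf{$M$-dense} if, for some $b$-bounded product distribution $P$, we have $Q(x)\le M\cdot P(x)$ for all $x$.
\end{definition}

The learner knows $k$, $b$ and $M$, but it does not know $P$. The distributions in the experiments of~\cite{Qiu} are $1$-dense with $b=0.1$. Taking $M=\mathrm{poly}(n)$ covers random seed sets of any fixed size between $bn$ and $(1-b)n$. It also covers $b$-bounded product distributions conditioned on an arbitrary event of inverse polynomial probability, and all distributions of min-entropy $n-O(\log n)$.

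\head{Conventions.} In all lemmas, $Q$ is an $e^L$-dense distribution unless stated otherwise, $L\ge\max(1,\ln n)$, and the algorithm draws samples from $Q$. A \emph{constant} may depend on $k$, $b$ and the other constants in a statement. It never depends on $n$, $L$, $Q$ or the target. An algorithm is \textbf{fast} if it runs in time $e^{O(L)}$, and a subspace is \textbf{small} if its dimension is $O(L)$. Note that $n^{O(1)}\le e^{O(L)}$, and that conditioning $Q$ on an event of constant probability increases $L$ by a constant.

\section{\textsf{PAC} Learnability Over Unknown Networks}\label{sec:learn}

This section states the main results and reduces them to two lemmas. \textbf{Full proofs are given in the Appendix.}

\begin{theorem}\label{thm:main}
Fix $k\ge1$ and $b\in(0,1/2]$. Let $f=\psi(f_1,\dots,f_k)$, where $f_1,\dots,f_k$ are unknown halfspaces on $\cube$ and $\psi$ is an unknown Boolean function. Under every $M$-dense distribution, $f$ can be learned from random examples, to error $\epsilon$ with confidence $1-\delta$, in time $\mathrm{poly}(n,M,1/\epsilon,\log(1/\delta))$.
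\end{theorem}

We apply this to each vertex with parameters $\epsilon/n$ and $\delta/n$. A union bound gives the following.

\begin{theorem}\label{thm:system}
Fix $k$ and $b$. Under every $M$-dense distribution, $k$-layer systems with unknown edges, weights, thresholds and master functions are \textsf{PAC} learnable in time $\mathrm{poly}(n,M,1/\epsilon,\log(1/\delta))$.
\end{theorem}

\subsection{The Key Lemmas}

\begin{definition}[\textbf{Smooth Functions}]
A function $g:\cube\to[-1,1]$ is \textbf{$\Lambda$-smooth} if it is a finite sum $\sum_t c_te^{\ii\ip{\omega_t}{x}}$ with $\omega_t\in\R^n$, $\|\omega_t\|\le\Lambda$ and $\sum_t|c_t|\le\Lambda$.
\end{definition}

The first lemma says that every halfspace becomes smooth on a slab of constant mass, and that the slab can be found without labels. Section~\ref{sec:structure} is devoted to it.

\begin{lemma}[\textbf{Localization}]\label{lem:local}
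For every constant $\eta>0$ there are constants $\kappa>0$ and $\Lambda\ge1$ and a fast algorithm that outputs a list of slabs with the following property. For every halfspace $f$, with probability at least $1/2$, some listed slab $S$ has $Q(S)\ge\kappa$ and
\[
\E_Q\big[\,|f(x)-g(x)|\ \big|\ x\in S\,\big]\le\eta\quad\text{for some $\Lambda$-smooth $g$.}
\]
\end{lemma}

The second lemma says that smooth functions lie close to a linear space of manageable dimension. We allow zero coordinates because we will also apply it to partly erased configurations.

\begin{lemma}[\textbf{Features}]\label{lem:features}
Let $\Lambda,\eta>0$ be constants, and let $Q\le e^LP$ for any product distribution $P$ on $\{-1,0,1\}^n$. There is a fast algorithm that, with probability at least $0.99$, outputs a polynomial map $\Phi:\R^n\to\R^N$ with the following properties. We have $\E_Q\|\Phi(x)\|^4\le e^{O(L)}$, and for every $\omega$ with $\|\omega\|\le\Lambda$ there is a $c\in\mathbb C^N$ with $\|c\|\le e^{O(L)}$ and
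\[
\big\|e^{\ii\ip{\omega}{x}}-c^{\top}\Phi(x)\big\|_{L^2(Q)}\le\eta .
\]
\end{lemma}

\noindent\textbf{Proof sketch.} Outside a subspace of dimension $L^{O(1)}$, all low moments of $Q$ are small, so polynomials of constant degree suffice there. Inside the subspace, linear forms have size $O(\sqrt L)$, so degree $O(\sqrt L)$ suffices. This gives $n^{O(1)}e^{O(\sqrt L\log L)}$ features. \qed

\subsection{An Efficient \textsf{PAC} Learner}

\head{Weak learner.} Given labeled examples from a dense distribution $Q$, we do the following.
\begin{enumerate}
\item Apply Lemma~\ref{lem:local} $k$ times, each time to $Q$ conditioned on the slabs chosen so far, and try every choice of slab. This yields $e^{O(L)}$ regions.
\item On each region, compute the features of Lemma~\ref{lem:features} and fit the labels by least squares.
\item Predict with the sign of the fit inside the region and with a constant outside it. Return the predictor that does best on a fresh sample.
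\end{enumerate}

\noindent\textbf{Proof sketch for Theorem~\ref{thm:main}.} One of the regions has constant mass and makes all $k$ halfspaces nearly smooth. Then $f$ is nearly smooth there, and the fit succeeds. The advantage of the weak learner is thus a constant that \emph{does not depend on $L$}. Boosting therefore needs only $O(\log(1/\epsilon))$ rounds, and every distribution it creates is $M\cdot\mathrm{poly}(1/\epsilon)$-dense. \qed

\head{Remark.} The exponent of the running time depends on $k$ and $b$. It is large, and our proof does not make it explicit. Some dependence on $k$ is to be expected, since the class contains all functions of $k$ coordinates. Dense distributions are needed in the proof even if one cares only about the uniform distribution, because boosting produces them.

\section{The Structure of Dense Distributions}\label{sec:structure}

We prove Lemma~\ref{lem:local} in three steps, after removing the directions of large variance.

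\begin{lemma}[\textbf{Centering}]\label{lem:center}
There are an absolute constant $C_1$ and a fast algorithm that, with probability at least $0.99$, outputs the following: a vector $\mu\in[-1,1]^n$ within distance $1$ of $\E_Qx$, and a subspace $V_1$ of dimension at most $L$, with orthogonal projection $\Pi_1$, such that
\[
\E_Q\|\Pi_1(x-\mu)\|^2=O(L)\qquad\text{and}\qquad \E_Q\ip{u}{x-\mu}^2\le C_1\|u\|^2\ \text{ for all }u\perp V_1 .
\]
\end{lemma}

Let $U\supseteq V_1$ be a subspace, and let $w^\perp$ be the part of the weight vector of a form $a$ that is orthogonal to $U$. To \textbf{split $a$ along $U$} is to write $a=\ell+r$, where $r(x)=\ip{w^\perp}{x-\mu}$ and $\ell$ is a form over $U$. Then
\begin{equation}\label{eq:split}
\E_Q\,r^2\le C_1\dist(a,U)^2 .
\end{equation}
The form $\ell$ may have enormous weights. If $U$ is small, however, its values can be guessed to constant accuracy in $e^{O(L)}$ trials (Lemma~\ref{lem:list}). In Lemmas~\ref{lem:find} and~\ref{lem:scale} we assume that $\mu$ and $V_1$ have been computed successfully.

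\subsection{Locating the Large Fourier Coefficients}

For $H\subseteq[n]$, let $\R^H$ be the span of the coordinate vectors indexed by $H$.

\begin{lemma}\label{lem:spectrum}
For every constant $\eta\in(0,1)$ there is a constant $K=K(\eta,b)$ such that the following holds for every constant $\Lambda\ge1$. A fast algorithm outputs, with probability at least $0.9$, a small subspace $V$ such that every $\omega\in\R^n$ with
\[
\|\omega\|\le\Lambda\qquad\text{and}\qquad\big|\E_Q\,e^{\ii\ip{\omega}{x}}\big|\ge\eta
\]
lies within distance $K$ of $V+\R^H$ for some set $H$ of at most $\Lambda^4$ coordinates.
\end{lemma}

\noindent\textbf{Proof sketch.} We erase a small random fraction of the coordinates and predict them from the rest, by regression on the features of Lemma~\ref{lem:features}. By an entropy argument, the predictable part has total variance $O(L)$. So only $O(L)$ directions are noticeably predictable. On the other hand, a large Fourier coefficient at $\omega$ makes the erased coordinates predictable in essentially the direction $\omega$. \qed

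\head{Remark.} It is essential that $K$ does not depend on $\Lambda$. The higher the frequency, the more accurately its \emph{direction} is found.

\subsection{Concentrated Forms Can Be Found}

\begin{lemma}\label{lem:find}
For every constant $\eta\in(0,1)$ there are a constant $\gamma=\gamma(\eta)\in(0,\eta/4]$ and a fast algorithm with the following property. Given a small subspace $U\supseteq V_1$, it lists small subspaces $W\supseteq U$. If a form $a$ satisfies $\dist(a,U)\le1$ and $\Pr_Q[|a|\le\gamma]\ge\eta$, then with probability at least $0.8$ some listed $W$ has $\dist(a,W)\le\eta$.
\end{lemma}

\noindent\textbf{Proof sketch.} Split $a=\ell+r$ along $U$, and guess a slab on which $\ell$ is nearly constant. On that slab, $r$ is concentrated in a short interval. It therefore has a large Fourier coefficient at a high frequency, and Lemma~\ref{lem:spectrum} applies. \qed

\subsection{Finding the Right Scale}

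Lemma~\ref{lem:find} improves the approximation of $a$ by one constant factor, at the price of $e^{O(L)}$ guesses. We cannot afford to repeat this across all the scales of a form with exponentially large weights. However, concentration can be \emph{tested} on samples, so wrong guesses can be discarded at once. Put $R=(n+1)^{n+1}$.

\begin{lemma}\label{lem:scale}
There are a constant $c_0=c_0(b)\in(0,1)$ and a fast algorithm that outputs a small subspace $U\supseteq V_1$ with the following property. For every form $a$ with coefficients in $[-R,R]$, with probability at least $0.9$, either $\dist(a,U)<1$ or
\[
\Pr_Q\big[\,|a(x)|\ge c_0\dist(a,U)\,\big]\ge c_0 .
\]
\end{lemma}

\noindent\textbf{Proof sketch.} Call a form \emph{thin} if its absolute value is at most $1$ on nearly all of $Q$. A dense distribution admits only $O(L)$ thin forms that are robustly linearly independent. We maintain such a family and increase its volume by local search, taking $U$ to be its span together with $V_1$. If $a$ violates the conclusion, then Lemma~\ref{lem:find} supplies an improving step. \qed

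\medskip\noindent\textbf{Proof sketch for Lemma~\ref{lem:local}.} Write $f=\sign(a)$, and scale $a$ to be at distance about $1$ from the subspace $U$ of Lemma~\ref{lem:scale}. Then $|a|\ge c_0$ with constant probability. If $a$ is often close to zero, Lemma~\ref{lem:find} finds it approximately, and we take a slab on which its sign is nearly constant. Otherwise, split $a=\ell+r$ along $U$ and take a slab on which $\ell$ is nearly constant. There $f$ is close to a smooth function of $r$. \qed

\section{Future Work}

Our results do not settle the distribution-free problem. An arbitrary distribution on the cube is only $2^n$-dense, and there Theorem~\ref{thm:main} is weaker than~\cite{APS}. One direction is to reduce the dependence on $M$ to $\exp(\tilde O(\sqrt{\log M}))$, which would unify the two results on the cube. A second is to allow biases that tend to zero, as they do for sparse seed sets. A third is to find the true dependence of the exponent on $k$. Lastly, our learner samples from distributions that are reweighted according to the true labels, and we do not know whether it can be made to tolerate label noise.

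\appendix
\section{Appendix}

\subsection{Standard Tools}

Throughout, $C$ and $c$ in the statements (T1)--(T8) and in~\eqref{eq:moment} denote positive absolute constants.

\begin{itemize}
\item[(T1)] If $Q\le e^LP$ and $s\ge1$, then $\|Y\|_{L^s(Q)}\le\|Y\|_{L^{s+L}(Q)}\le e\,\|Y\|_{L^{s+L}(P)}$.

\item[(T2)] (Talagrand~\cite{Tal}.) Let $x$ have independent coordinates in $[-1,1]$, and let $F\ge0$ be convex and $1$-Lipschitz. Then $\Pr\big[|F(x)-(\E F^2)^{1/2}|\ge t\big]\le Ce^{-ct^2}$.

\item[(T3)] (Bonami; see~\cite{OD}.) A multilinear polynomial $Y$ of degree $d$ in independent uniform signs satisfies $\|Y\|_s\le(s-1)^{d/2}\|Y\|_2$ for $s\ge2$.

\item[(T4)] If $P'$ is a product distribution on a cube and $Q'$ is any distribution on that cube, then $\|\E_{Q'}x-\E_{P'}x\|^2\le2\,\mathrm{KL}(Q'\|P')$. This follows from Pinsker's inequality and the superadditivity of relative entropy.

\item[(T5)] (Haussler and Welzl~\cite{HW}.) Let $\gamma>0$ be a constant. With probability $0.99$, a sample of size $O(d+1)$ meets every set of mass greater than $\gamma$ in a family of VC dimension $d$.

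\item[(T6)] (Tao and Vu~\cite{TV}.) Let a matrix have linearly independent rows and singular values $s_j$. Let $d_j$ be the distance from row $j$ to the span of the other rows. Then $\sum_js_j^{-2}=\sum_jd_j^{-2}$.

\item[(T7)] If $\E e^{t|Y|}<\infty$ for some $t>0$, then polynomials are dense in $L^4$ of the law of $Y$.

\item[(T8)] Every halfspace $f$ equals $\sign(a)$ for a form $a$ with coefficients in $[-R,R]$ and $|a|\ge1$ on $\cube$. Indeed, take a vertex of the polyhedron $\{a: f(x)a(x)\ge1\text{ for all }x\}$ and apply Cramer's rule.
\end{itemize}

Let $Q\le e^LP$ for a product distribution $P$ on $[-1,1]^n$. Let $\mu$ be within distance $1$ of $\E_Qx$; an empirical mean achieves this with high probability. For an orthogonal projection $\Pi$ of rank $m$, (T1) and (T2) bound the $L^s(Q)$ norm of $\|\Pi(x-\E_Px)\|$ by $C\sqrt{m+s+L}$. The case $m=1$ gives $\|\E_Qx-\E_Px\|=O(\sqrt L)$. Hence
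\begin{equation}\label{eq:moment}
\|\mu-\E_Px\|\le C\sqrt L,\qquad \big\|\,\|\Pi(x-\mu)\|\,\big\|_{L^s(Q)}\le C\sqrt{m+s+L}.
\end{equation}

\head{Implementation.} Conditional distributions are sampled by rejection. A subroutine is stopped when it exceeds the time or dimension bound proved for it, so wrong guesses do no harm. Singular vectors, eigenvectors and nets are replaced by rational approximations of precision $e^{-O(L)}$. The estimates in which they occur are only needed up to constant factors or have slack.

\medskip
Let $\clip_T(t)$ be the point of $[-T,T]$ nearest to $t$. We say that a form $\hat\ell$ \textbf{$(T,\gamma)$-matches} $\ell$ if
\[
\Pr_Q\big[\,|\clip_T\hat\ell(x)-\clip_T\ell(x)|>\gamma\,\big]\le\gamma .
\]

\begin{lemma}[\textbf{Guessing a Form}]\label{lem:list}
Let $T,\gamma>0$ be constants and let $U$ be a small subspace. A fast algorithm lists forms over $U$ such that, for every form $\ell$ over $U$, with probability at least $0.99$ some listed form $(T,\gamma)$-matches $\ell$. We may also require the listed forms to satisfy any given linear constraints that $\ell$ satisfies.
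\end{lemma}

\begin{proof}
Cover $\R$ by a constant number of closed bins: $(-\infty,-T]$, $[T,\infty)$, and subintervals of $[-T,T]$ of length at most $\gamma$. Draw $m=O(\dim U+1)$ points from $Q$. For each of the $e^{O(L)}$ assignments of bins to these points, use linear programming to find a form over $U$ that satisfies the constraints and maps each point into its bin. List the form if it exists.

Fix $\ell$, and for each $x$ fix a bin $B(x)$ containing $\ell(x)$. The assignment $x\mapsto B(x)$ is feasible, so it yields a listed form $\hat\ell$. As $\ell'$ ranges over the forms over $U$, the sets $\{x:\ell'(x)\notin B(x)\}$ have VC dimension $O(\dim U+1)$. This is because each is a union of two sets obtained by comparing $\ell'$ with a fixed function. By (T5), with probability $0.99$ we have $\hat\ell(x)\in B(x)$ outside a set of mass $\gamma$.
\end{proof}

\subsection{Additional Material for Section~\ref{sec:learn}}

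\head{Proof of Lemma~\ref{lem:features}.} We begin with a one-dimensional fact.

\begin{claim}\label{cl:compact}
For all $\Lambda,\zeta>0$ there is an integer $D$ with the following property. If a real random variable $Y$ has $\|Y\|_d\le24\Lambda d$ for all even $d$ with $2\le d\le D$, then $\|e^{\ii Y}-\pi(Y)\|_4\le\zeta$ for some complex polynomial $\pi$ whose degree and coefficients are bounded by $D$.
\end{claim}

Otherwise there is a counterexample $Y_D$ for each $D$. A subsequence converges in distribution to some $Y$ with $\|Y\|_d\le24\Lambda d$ for all even $d$. This $Y$ has a finite exponential moment, so (T7) gives a polynomial $\pi$ with error at most $\zeta/2$. Every fixed moment of $Y_D$ is bounded for large $D$. By uniform integrability, the error of $\pi$ for $Y_D$ tends to its error for $Y$ along the subsequence. This contradiction proves the claim.

We may assume $\eta\le1$. Let $\zeta=\eta/3$, and take $D$ from the claim.

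\smallskip\noindent\emph{The subspace.} Let $x,\tilde x$ be independent samples and put $y=(x-\tilde x)/2$. For even $d\le D$, let $T_d$ be the tensor of order $d$ whose entry at $(j_1,\dots,j_d)$ is $\E_{Q\otimes Q}[y_{j_1}\cdots y_{j_d}]$ if the indices are distinct, and $0$ otherwise. Under $P\otimes P$, the $y_j$ are independent, symmetric and bounded by $1$. We apply (T1), and then (T3) conditionally on the values $|y_j|$. This gives
\[
\|T_d\|_F^2=\E_{Q\otimes Q}\ip{T_d}{y^{\otimes d}}\le e\,(2L)^{d/2}\sqrt{d!}\,\|T_d\|_F .
\]
So $\|T_d\|_F=O(L^{d/2})$. Estimate $T_d$ to Frobenius error $1$ from $n^{O(1)}$ samples, and view the estimate as an $n\times n^{d-1}$ matrix. Let $V_*$ be spanned by the left singular vectors with singular value greater than $1$, over all even $d\le D$. Then $\dim V_*=O(L^{D})$, and
\begin{equation}\label{eq:tensor}
|\ip{T_d}{u^{\otimes d}}|\le2\quad\text{for every unit vector }u\perp V_* .
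\end{equation}

\begin{claim}\label{cl:moments}
For every unit vector $u\perp V_*$ and every even $d\le D$, we have $\|\ip{u}{x-\E_Qx}\|_{L^d(Q)}\le24d$.
\end{claim}

Put $\xi_j=u_jy_j$ and $p=\sum_j\xi_j$. Let $e_d$ be the $d$th elementary symmetric polynomial in the $\xi_j$, so that $\E[d!\,e_d]=\ip{T_d}{u^{\otimes d}}$. Write $\prod_j(1+t\xi_j)=e^{tp}G(t)$ with $G(t)=\sum_lg_lt^l$. Then $g_0=1$ and $g_1=0$. For complex $z$ we have $|(1+z)e^{-z}|\le e^{|z|^2/2}$. Since $\sum_j\xi_j^2\le1$, this gives $|G|\le2$ on the unit circle, and so $|g_l|\le2$. Comparing coefficients of $t^d$,
\[
d!\,e_d=p^d+\sum_{l=2}^dg_l\,\frac{d!}{(d-l)!}\,p^{d-l}.
\]
If $|p|\ge4d$, the sum is at most $p^d/2$ in absolute value. If $|p|<4d$, then $|d!\,e_d|\le3(4d)^d$. In both cases $p^d\le2\,d!\,e_d+7(4d)^d$. By~\eqref{eq:tensor}, $\E p^d\le8(4d)^d$, so $\|p\|_d\le12d$. Since $2p=\ip{u}{x-\tilde x}$, Jensen's inequality proves the claim.

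\smallskip\noindent\emph{The features.} Let $\mu$ be as in~\eqref{eq:moment}, and let $v_1,v_2,\dots$ be an orthonormal basis of $V_*$. Put $J=\lceil C'\sqrt L\rceil$ for a large constant $C'$. The features are all products of a monomial of degree at most $D$ in $x$ with a monomial of degree less than $J$ in the quantities $\ip{v_l}{x-\mu}$. There are at most $(n+1)^D(1+\dim V_*)^J=e^{O(L)}$ of them. By H\"older's inequality and~\eqref{eq:moment}, each has $L^4(Q)$ norm at most $O(\sqrt{L})^J=e^{O(L)}$.

Let $\|\omega\|\le\Lambda$, and write $\omega=\omega_*+\omega_\perp$ with $\omega_*\in V_*$ and $\omega_\perp\perp V_*$. Up to a constant factor of modulus $1$,
\[
e^{\ii\ip{\omega}{x}}=e^{\ii Y}e^{\ii Y'},\qquad Y=\ip{\omega_\perp}{x-\E_Qx},\quad Y'=\ip{\omega_*}{x-\mu}.
\]
By Claims~\ref{cl:compact} and~\ref{cl:moments}, some $\pi(Y)$ approximates $e^{\ii Y}$ within $\zeta$ in $L^4(Q)$. Let $\pi'$ be the Taylor polynomial of $e^{\ii t}$ of degree $J-1$. By~\eqref{eq:moment},
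\[
\|e^{\ii Y'}-\pi'(Y')\|_{L^4(Q)}\le\frac{\|Y'\|_{4J}^J}{J!}\le\Big(\frac{eC\Lambda\sqrt{1+4J+L}}{J}\Big)^J\le\zeta
\]
when $C'$ is large enough. By H\"older's inequality, $\pi(Y)\pi'(Y')$ has $L^2(Q)$ error at most $\zeta+(1+\zeta)\zeta\le\eta$. It is a linear combination of the features, and its coefficients have total absolute value $n^{O(1)}(1+\Lambda\sqrt{\dim V_*})^J=e^{O(L)}$. \qed

\head{Proof of Theorem~\ref{thm:main}.} This proof uses Lemma~\ref{lem:local}, which is proved in the next subsection.

\smallskip\noindent\emph{Weak learning.} Let $Q$ be $e^L$-dense and put $\eta_*=1/(800k)$. For $j=k,k-1,\dots,1$ in turn, let $\eta_j=\eta_*\prod_{l>j}\kappa_l$, and let $\kappa_j,\Lambda_j$ be the constants of Lemma~\ref{lem:local} for $\eta_j$. Put $\kappa=\prod_j\kappa_j$. The $j$th application of the lemma in Step~1 uses the parameter $\eta_j$.

With probability at least $2^{-k}$, one of the sequences $S_1,\dots,S_k$ that are tried has the following property for every $j$. The slab $S_j$ has mass at least $\kappa_j$ conditioned on $S_1\cap\dots\cap S_{j-1}$, and conditioned on $S_1\cap\dots\cap S_j$ we have $\E|f_j-g_j|\le\eta_j$ for some $\Lambda_j$-smooth $g_j$. Let $S=\bigcap_jS_j$, and let $Q'$ be $Q$ conditioned on $S$. Then $Q(S)\ge\kappa$, and $\E_{Q'}|f_j-g_j|\le\eta_*$ for all $j$.

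The multilinear extension of $\psi$ maps $[-1,1]^k$ to $[-1,1]$ and is $1$-Lipschitz in each variable. Hence $g=\psi(g_1,\dots,g_k)$ is $\Lambda'$-smooth for a constant $\Lambda'$, and
\[
\E_{Q'}(f-g)^2\le2\,\E_{Q'}|f-g|\le2k\eta_*=1/400 .
\]
Apply Lemma~\ref{lem:features} to $Q'$ with radius $\Lambda'$ and accuracy $1/(20\Lambda')$, and take real parts. We obtain a real vector $c$ with $\|c\|\le B=e^{O(L)}$ and $\|f-c^\top\Phi\|_{L^2(Q')}\le1/10$.

Let $\hat c$ minimize the empirical squared error plus $\|\hat c\|^2/(100B^2)$. Comparison with the zero vector shows that $\|\hat c\|\le10B$. By Chebyshev's inequality, $e^{O(L)}$ examples estimate $\E[f\Phi]$ and $\E[\Phi\Phi^\top]$ so well that, with probability $0.99$, the empirical and true squared errors differ by at most $1/100$ on this ball. Then the true squared error of $\hat c$ is at most $1/10$. So $\sign(\hat c^\top\Phi)$ has error at most $1/10$ under $Q'$. Combined with the better constant outside $S$, it has error at most $1/2-0.4\kappa$ under $Q$.

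Repeat this $O(\log(1/\delta'))$ times and select among all candidates on a fresh sample. With probability $1-\delta'$, this gives a predictor of error at most $1/2-\beta$, where $\beta=\kappa/4$. The time is $e^{O(L)}\mathrm{poly}(\log(1/\delta'))$, and $\beta$ depends only on $k$ and $b$.

\smallskip\noindent\emph{Boosting.} We use AdaBoost~\cite{FS} with a fixed step. Let $T=\lceil\beta^{-2}\ln(1/\epsilon)\rceil$. For $t=1,\dots,T$, let $h_t$ be the output of the weak learner, with $\delta'=\delta/(2T)$, on the distribution $\mathcal D_t$ proportional to $W_t\cdot\mathcal D$, where
\[
W_t(x)=\prod_{s<t}\big(1-\beta f(x)h_s(x)\big).
\]
The values of $W_t$ lie in a known interval whose endpoints have ratio at most $M'=\big(\frac{1+\beta}{1-\beta}\big)^T=\mathrm{poly}(1/\epsilon)$. So $\mathcal D_t$ can be sampled from labeled examples by rejection with overhead $M'$, and it is $MM'$-dense. We may therefore take $L=\ln(enMM')$.

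If every round succeeds, then $\E_{\mathcal D}W_{T+1}\le(1-2\beta^2)^T$. Wherever the majority vote of the $h_t$ is wrong, $W_{T+1}\ge(1-\beta^2)^{T/2}$. Since $1-2\beta^2\le(1-\beta^2)^2$, the vote has error at most $e^{-\beta^2T}\le\epsilon$. \qed

\subsection{Additional Material for Section~\ref{sec:structure}}

\head{Proof of Lemma~\ref{lem:center}.} Let $\mu$ be an empirical mean, and let $\Sigma=\E_Q(x-\mu)(x-\mu)^\top$. By~\eqref{eq:moment}, there is an absolute constant $C_0$ such that $\operatorname{tr}(\Pi\Sigma)\le C_0(m+L)$ for every orthogonal projection $\Pi$ of rank $m$. Estimate $\Sigma$ to within $1$ in operator norm. Let $V_1$ be spanned by the eigenvectors of the estimate with eigenvalue greater than $2C_0+1$. Its dimension $m$ satisfies $2C_0m\le C_0(m+L)$, so $m\le L$. The lemma follows with $C_1=2C_0+2$. \qed

\head{Proof of Lemma~\ref{lem:spectrum}.} Compute $\mu$ and $V_1$ by Lemma~\ref{lem:center}, and put $z=x-\mu$. Let $\rho=\min\{1/4,\eta/(2\Lambda^2)\}$. Draw $x\sim Q$, and let $I\subseteq[n]$ contain each index independently with probability $\rho$. Define
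\[
x'_j=x_j\,\mathbf 1[j\notin I],\qquad y_j=z_j\,\mathbf 1[j\in I]/\rho,\qquad m(x')=\E[y\mid x'] .
\]
Note that $x'$ determines $I$.

\begin{claim}\label{cl:entropy}
$\E\|m(x')\|^2=O(L)$.
\end{claim}

Fix $I$. By (T4) and the chain rule for relative entropy,
\[
\E_Q\big\|\E_Q[x_I\mid x_{I^c}]-\E_Px_I\big\|^2\le2\,\mathrm{KL}(Q\|P)\le2L .
\]
Also $\|\mu-\E_Px\|^2=O(L)$ by~\eqref{eq:moment}. Since $\rho$ is a constant, the claim follows.

For $\xi\in\R^n$ put $v(\xi)=\E\big[y\,e^{\ii\ip{\xi}{x'}}\big]\in\mathbb C^n$. The distance of a complex vector from a real subspace means its distance from the complexification.

\begin{claim}\label{cl:regress}
A fast algorithm finds, with probability at least $0.98$, a small subspace $V_2$ such that $\dist(v(\xi),V_1+V_2)\le6$ whenever $\|\xi\|\le2\Lambda$.
\end{claim}

The law of $x'$ is at most $e^L$ times a product distribution on $\{-1,0,1\}^n$. Apply Lemma~\ref{lem:features} to it with radius $2\Lambda$ and accuracy $\eta_1=(C_1+4/\rho)^{-1/2}$. Let $\Phi=\Phi(x')$ be the features, and let $c$ be the coefficient vector for $\xi$. Choose $\lambda=e^{-O(L)}$ such that $\lambda\|c\|^2\le1$ for all such $\xi$. Put
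\[
B=\E[y\Phi^\top]=\E[m(x')\Phi^\top],\qquad G=\E[\Phi\Phi^\top]+\lambda\,\mathrm{Id},\qquad A=BG^{-1/2}.
\]
By Cauchy--Schwarz, row $j$ of $A$ has squared norm
\[
\max_{u\ne0}\frac{(\E[m_j\,u^\top\Phi])^2}{u^\top Gu}\le\E\,m_j^2 .
\]
So $\|A\|_F^2=O(L)$ by Claim~\ref{cl:entropy}. The features have fourth moments $e^{O(L)}$, and $G\succeq\lambda\,\mathrm{Id}$. Hence $e^{O(L)}$ samples give an estimate $\hat A$ with $\|\hat A-A\|_F\le1$, with probability $0.99$. Let $V_2$ be spanned by the left singular vectors of $\hat A$ with singular value greater than $1$. This subspace is small.

We have $\|G^{1/2}c\|^2\le(1+\eta_1)^2+1\le5$. So $Bc=AG^{1/2}c$ is within $2\sqrt5$ of $V_2$. For a real unit vector $u\perp V_1$,
\[
\E\ip{u}{y}^2\le\E\ip{u}{z}^2+\rho^{-1}\sum_ju_j^2\,\E z_j^2\le C_1+4/\rho .
\]
By Cauchy--Schwarz, $|\ip{u}{v(\xi)-Bc}|\le1$. So $v(\xi)-Bc$ is within $\sqrt2$ of $V_1$, and the claim follows.

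\smallskip\noindent\emph{The output.} Put $\sigma_j=1-\mu_j^2$ and $t_j=\E(\Pi_1z)_j^2$, and estimate each $t_j$ to within $\Lambda^{-2}/2$. Let $J$ be the set of $j$ such that $\sigma_j<b$ or the estimate of $t_j$ exceeds $\Lambda^{-2}$. If $\sigma_j<b$, then $|\mu_j|>1-b$, and so $|\mu_j-\E_Px_j|>b$. Also $\sum_jt_j=O(L)$. Together with~\eqref{eq:moment}, this gives $|J|=O(L)$. For $j\notin J$ we have $t_j\le2\Lambda^{-2}$. Let $\Delta$ be the diagonal matrix with entries $1/\sigma_j$ for $j\notin J$ and $0$ for $j\in J$. We output the small subspace
\[
V=\Delta(V_1+V_2)+\R^J .
\]

\smallskip\noindent\emph{Correctness.} Let $\omega$ be as in the lemma, and put $\xi=\omega/(1-\rho)$ and $v=v(\xi)$. In the rest of this proof, $O(\cdot)$ hides absolute constants only. Define
\[
\phi_j(x_j)=(1-\rho)e^{\ii\xi_jx_j}+\rho,\qquad \Psi(x)=\prod_j\phi_j(x_j)=\E\big[e^{\ii\ip{\xi}{x'}}\bigm| x\big].
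\]
Given $x$, the variable $\ip{\xi}{x'}$ has mean $\ip{\omega}{x}$ and variance at most $2\rho\Lambda^2$. Therefore $|\Psi(x)-e^{\ii\ip{\omega}{x}}|\le\rho\Lambda^2\le\eta/2$, and
\begin{equation}\label{eq:psi}
|\E\Psi|\ge\eta/2,\qquad|\Psi|\le1 .
\end{equation}

Averaging over $I$ gives $v_j=\E_Q[z_j\Psi/\phi_j]$. Since $|\phi_j|\ge1/2$, we have $1/\phi_j=1-\ii\omega_jx_j+O(\omega_j^2)$. Since $x_j^2=1$, we have $z_jx_j=\sigma_j-\mu_jz_j$. With $q=\E_Q[z\Psi]$, we obtain
\[
v_j=q_j-\ii\omega_j(\sigma_j\E\Psi-\mu_jq_j)+O(\omega_j^2).
\]
Rearranging,
\begin{equation}\label{eq:stein}
(\E\Psi)\,\sigma_j\omega_j=\ii(v_j-q_j)+O\big(|\omega_jq_j|+\omega_j^2\big).
\end{equation}

Let $H=\{j:|\omega_j|>1/\Lambda\}$, so that $|H|\le\Lambda^4$. Write $q=\Pi_1q+q'$. By Lemma~\ref{lem:center} and $|\Psi|\le1$, we have $\|q'\|=O(1)$ and $|(\Pi_1q)_j|^2\le t_j$. Summing over $j\notin H\cup J$ gives
\[
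\sum\omega_j^2\,|(\Pi_1q)_j|^2\le2,\qquad\sum\omega_j^2\,|q'_j|^2=O(1),\qquad\sum\omega_j^4\le1 .
\]
So the error term in~\eqref{eq:stein} has norm $O(1)$ on these coordinates. Moreover, $v-q$ is within $O(1)$ of $V_1+V_2$, by Claim~\ref{cl:regress} and the bound on $q'$.

Now divide~\eqref{eq:stein} by $\E\Psi$, use~\eqref{eq:psi}, and take real parts. On the coordinates outside $H\cup J$, the vector $(\sigma_j\omega_j)_j$ agrees with a vector of $V_1+V_2$ up to an error of norm $O(1/\eta)$. Applying $\Delta$ shows that $\dist(\omega,V+\R^H)=O(1/(b\eta))$. This bound does not depend on $\Lambda$. \qed

\head{Proof of Lemma~\ref{lem:find}.} Let $K=K(\eta/10,b)$ be given by Lemma~\ref{lem:spectrum}, and put
\[
\gamma=\min\Big\{\frac\eta4,\frac{\eta^2}{150K}\Big\},\qquad T=1+2\sqrt{C_1/\eta},\qquad s=\frac1{3\gamma},\qquad\Lambda=\frac{8s}{\sqrt\eta}.
\]
Partition $[-T,T]$ into $N_0=\lceil2T/\gamma\rceil$ intervals of length at most $\gamma$. The algorithm runs Lemma~\ref{lem:list} on $U$ with parameters $T,\gamma$. For each listed form $\hat\ell$ and each interval $I$, it applies Lemma~\ref{lem:spectrum}, with parameters $\eta/10$ and $\Lambda$, to $Q$ conditioned on the slab $\{\hat\ell\in I\}$. For each subspace $V$ so obtained and each $H$ with $|H|\le\Lambda^4$, it lists $W=U+V+\R^H$. This algorithm is fast.

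Split $a=\ell+r$ along $U$, and suppose that $\hat\ell$ $(T,\gamma)$-matches $\ell$. Let $E$ be the event that $|a|\le\gamma$, $|r|\le T-1$ and $|\clip_T\hat\ell-\clip_T\ell|\le\gamma$. By~\eqref{eq:split}, $Q(E)\ge\eta-\eta/4-\gamma\ge\eta/2$. On $E$ we have $|\ell|\le T-1+\gamma$. So neither $\ell$ nor $\hat\ell$ is clipped, and $|\hat\ell+r|\le2\gamma$.

Some slab $S=\{\hat\ell\in I\}$ has both $Q(S)\ge\eta/(4N_0)$ and $Q(E\mid S)\ge\eta/4$, since otherwise $Q(E)<\eta/2$. Let $Q'$ be $Q$ conditioned on $S$, and fix $\theta\in I$. Then $\Pr_{Q'}[|\theta+r|\le3\gamma]\ge\eta/4$.

We now argue as in Esseen's inequality. For $\tau\sim N(0,s^2)$,
\[
\E_\tau\big|\E_{Q'}e^{\ii\tau r}\big|\ \ge\ \E_{Q'}e^{-s^2(\theta+r)^2/2}\ \ge\ e^{-1/2}\,\eta/4\ \ge\ \eta/7 .
\]
Also $\Pr[|\tau|<\eta s/50]\le\eta/50$ and $\Pr[|\tau|>\Lambda]\le\eta/64$. Hence some $\tau$ with $\eta s/50\le|\tau|\le\Lambda$ has $|\E_{Q'}e^{\ii\tau r}|\ge\eta/10$. Apply Lemma~\ref{lem:spectrum} with $\omega=\tau w^\perp$, where $w^\perp$ is the weight vector of $r$. For some $H$,
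\[
\dist(a,W)\le\dist(w^\perp,V+\R^H)\le K/|\tau|\le150K\gamma/\eta\le\eta .
\]
The match, the rejection sampling and this one call to Lemma~\ref{lem:spectrum} all succeed with probability at least $0.8$. \qed

\head{Proof of Lemma~\ref{lem:scale}.} Put $\Gamma=4/\sqrt b$. For a constant $\alpha\in(0,1/4)$, call a form $a$ \textbf{thin} if $\Pr_Q[|a|\le1]\ge1-\alpha$. Call a family of forms \textbf{separated} if each weight vector is at distance at least $\Gamma$ from the span of the others.

\begin{claim}\label{cl:few}
If $\alpha=\alpha(b)$ is small enough, then every separated family of thin forms has size $O(L)$.
\end{claim}

Let the family have $m\ge1$ members, and let $\mathsf H$ denote the binary entropy in nats. By Markov's inequality, with probability at least $1/2$ at most $2\alpha m$ of the forms exceed $1$ in absolute value. So there is a subfamily of size $m'=m-\lfloor2\alpha m\rfloor\ge m/2$ such that the event $E$ that all its members have absolute value at most $1$ satisfies
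\[
Q(E)\ge\tfrac12e^{-\mathsf H(2\alpha)m}.
\]
Let $A$ be the matrix whose rows are the weight vectors of this subfamily. By (T6), it has $m''\ge m'/2$ singular values that are at least $\Gamma/\sqrt2$. Let $\Pi$ project onto the span of the corresponding right singular vectors, and fix $x_0\in E$. For $x\in E$ we have $\|A(x-x_0)\|\le2\sqrt{m'}$, and hence
\[
\|\Pi(x-x_0)\|\le4\sqrt{m''}/\Gamma=\sqrt{bm''}.
\]
Under $P$ every coordinate has variance at least $2b$, so $\E_P\|\Pi(x-x_0)\|^2\ge2bm''$. By (T2) and $m''\ge m/4$, we get $P(E)\le Ce^{-c'bm}$ for an absolute constant $c'>0$. Choose $\alpha$ with $\mathsf H(2\alpha)\le c'b/2$. Then $Q(E)\le e^LP(E)$ forces $m=O(L)$, which proves the claim.

\smallskip\noindent\emph{The algorithm.} Choose a constant $\eta\le1/4$ such that
\begin{equation}\label{eq:eta}
8\Gamma(2\eta+\sqrt\eta)\le1/2\qquad\text{and}\qquad(C_1+2)\eta\le\alpha/4 .
\end{equation}
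Let $c_0=\gamma(\eta)\le\eta$ be given by Lemma~\ref{lem:find}. We maintain a separated family $\mathcal K$ of thin forms, which is initially empty. Let $U$ be the sum of $V_1$ and the span of the weight vectors in $\mathcal K$. By Claim~\ref{cl:few}, $U$ is small. One round consists of the following steps.

\begin{enumerate}
\item Run Lemma~\ref{lem:find} on $U$ with parameter $\eta$. For each listed $W$, take a $1/4$-net of size $e^{O(L)}$ of the unit sphere of $W\cap U^\perp$. For each $u$ in the net, run Lemma~\ref{lem:list} on $W$ with parameters $(1,\eta)$ and two constraints: the coefficients lie in $[-2nR,2nR]$, and the weight vector $\hat w$ has $\ip{u}{\hat w}\ge1/2$. Repeat this step $\mathrm{poly}(n)$ times.

\item Multiply each form so obtained by $8\Gamma$, and round its coefficients to multiples of $1/(2n+2)$. This changes its values, and its weight vector, by at most $1/2$. Each resulting \emph{candidate} is at distance at least $4\Gamma-1/2\ge2\Gamma$ from $U$.

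\item For each candidate $\hat a$, estimate $\Pr_Q[|\hat a|\le1]$ to within $\alpha/4$. If no estimate reaches $1-\alpha/2$, stop and output $U$. Otherwise add one candidate that reaches it to $\mathcal K$. Then, while some weight vector in $\mathcal K$ is at distance less than $\Gamma$ from the span of the others, delete that form.
\end{enumerate}

With $O(L)$ samples per estimate, all the estimates in all the rounds are accurate with probability at least $0.99$. In that case only thin forms are added.

\smallskip\noindent\emph{Termination.} Let $\mathrm{vol}(\mathcal K)$ be the $|\mathcal K|$-dimensional volume of the parallelepiped spanned by the weight vectors in $\mathcal K$. Consider the potential $\mathrm{vol}(\mathcal K)/\Gamma^{|\mathcal K|}$. It starts at $1$, at least doubles with each addition, and increases with each deletion. The family has at most $n$ members, each with coefficients $O(nR)$, so the potential is at most $2^{\mathrm{poly}(n)}$. Hence there are $\mathrm{poly}(n)$ rounds, and the algorithm is fast.

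\smallskip\noindent\emph{Correctness.} Fix $a$, and suppose that the conclusion of the lemma fails for the subspace $U$ at the start of some round. Put $\bar a=a/\dist(a,U)$. Then $\bar a$ has coefficients in $[-R,R]$, $\dist(\bar a,U)=1$, and $\Pr_Q[|\bar a|\le c_0]\ge1-c_0\ge\eta$. By Lemma~\ref{lem:find}, with probability at least $0.8$ some listed $W$ has $\dist(\bar a,W)\le\eta$.

Split $\bar a=\ell+r$ along $W$. The coefficients of $\ell$ lie in $[-2nR,2nR]$. The projection of its weight vector onto $W\cap U^\perp$ has norm at least $3/4$. So $\ell$ satisfies the constraints for some $u$ in the net, and with probability $0.99$ a listed form $\hat\ell$ $(1,\eta)$-matches $\ell$.

By~\eqref{eq:split}, $\Pr_Q[|r|>\sqrt\eta]\le C_1\eta$. Therefore $|\hat\ell|\le2\eta+\sqrt\eta$ outside a set of mass $(C_1+2)\eta$. By~\eqref{eq:eta}, the candidate built from $\hat\ell$ has absolute value at most $1$ with probability at least $1-\alpha/4$. It passes the test, so the algorithm does not stop in this round.

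Because Step~1 is repeated, the probability that such a candidate is missed in any round where the conclusion fails is at most $0.01$. So with probability at least $0.9$, the algorithm stops only when the conclusion holds for $a$. \qed

\head{Proof of Lemma~\ref{lem:local}.} We may assume $\eta\le1$. Compute $\mu$ and $V_1$ by Lemma~\ref{lem:center}, and then $U$ by Lemma~\ref{lem:scale}. Put
\[
\zeta=\min\Big\{\frac{\eta c_0}{16},\frac{c_0^2}{36C_1}\Big\},\qquad\gamma=\gamma(\zeta),\qquad T=1+\sqrt{C_1/\zeta}.
\]
Partition $[-T,T]$ into $N_0=\lceil8T/\gamma\rceil$ intervals of length at most $\gamma/4$. The algorithm lists two kinds of slab.
\begin{itemize}
\item[(a)] The slabs $\{\hat\ell\ge c_0/2\}$ and $\{\hat\ell\le-c_0/2\}$, for each $W$ listed by Lemma~\ref{lem:find} with parameter $\zeta$, and each $\hat\ell$ listed by Lemma~\ref{lem:list} on $W$ with parameters $(1,\zeta)$.
\item[(b)] The slabs $\{\clip_T\hat\ell\in I\}$, for each interval $I$ of the partition, and each $\hat\ell$ listed by Lemma~\ref{lem:list} on $U$ with parameters $(T,\gamma/4)$.
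\end{itemize}

Write $f=\sign(a)$ as in (T8), and put $\bar a=a/\max\{1,\dist(a,U)\}$. Then $\dist(\bar a,U)\le1$, and
\begin{equation}\label{eq:margin}
\Pr_Q[\,|\bar a|\ge c_0\,]\ge c_0 .
\end{equation}
If $\dist(a,U)\ge1$, this is Lemma~\ref{lem:scale}. Otherwise it holds because $|a|\ge1$ everywhere. The analysis below relies on at most one call to each of Lemmas~\ref{lem:center}, \ref{lem:scale}, \ref{lem:find} and~\ref{lem:list}. These calls all succeed with probability at least $1/2$.

\smallskip\noindent\textbf{Case 1:} $\Pr_Q[|\bar a|\le\gamma]\ge\zeta$. Some listed $W$ has $\dist(\bar a,W)\le\zeta$. Split $\bar a=\ell+r$ along $W$, and let $\hat\ell$ be a $(1,\zeta)$-match for $\ell$. By~\eqref{eq:split}, $\Pr_Q[|r|>c_0/6]\le36C_1\zeta^2/c_0^2\le\zeta$. So
\[
|\clip_1\bar a-\clip_1\hat\ell|\le c_0/3
\]
outside a set of mass $2\zeta$. By~\eqref{eq:margin}, one of the two slabs in (a) has mass at least $(c_0-2\zeta)/2\ge c_0/4$. On that slab, $f$ equals a fixed sign outside the exceptional set. This sign is a $1$-smooth function $g$, and the conditional mean of $|f-g|$ is at most $16\zeta/c_0\le\eta$.

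\smallskip\noindent\textbf{Case 2:} $\Pr_Q[|\bar a|\le\gamma]<\zeta$. Split $\bar a=\ell+r$ along $U$, and let $\hat\ell$ be a $(T,\gamma/4)$-match for $\ell$. Let $E$ be the event that $|\bar a|>\gamma$, $|r|\le T-1$ and $|\clip_T\hat\ell-\clip_T\ell|\le\gamma/4$. Then $Q(E)\ge1-3\zeta$.

The slabs in (b) for this $\hat\ell$ partition the cube, and those of mass at least $1/(2N_0)$ have total mass at least $1/2$. So one of them, $S=\{\clip_T\hat\ell\in I\}$, has $Q(E\mid S)\ge1-6\zeta$. Fix $\theta\in I$.

On $E$, the number $\clip_T\ell+r$ has the same sign as $\bar a$ and has absolute value at least $\gamma$. Indeed, it equals $\bar a$ if $|\ell|\le T$. Otherwise both numbers have the sign of $\ell$ and absolute value at least $1$. On $E\cap S$ we also have $|\clip_T\ell-\theta|\le\gamma/2$. Hence, on $E\cap S$,
\[
f=\sign(\theta+r)\qquad\text{and}\qquad\gamma/2\le|\theta+r|\le2T .
\]
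By Fej\'er's theorem, there is a trigonometric polynomial $\varphi:\R\to[-1,1]$ of period $8T$, depending only on constants, such that $|\varphi(t)-\sign(t)|\le\zeta$ whenever $\gamma/2\le|t|\le2T$. The weight vector of $r$ has norm at most $1$, so $g=\varphi(\theta+r)$ is $\Lambda$-smooth for a constant $\Lambda$. Finally, $\E_Q[\,|f-g|\mid S\,]\le\zeta+12\zeta\le\eta$.

\smallskip
In both cases the lemma holds with $\kappa=\min\{c_0/4,\,1/(2N_0)\}$. \qed

\end{document}
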